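# Interactive Learning from Accept/Reject Decisions: The Frontier Between Optimal and Stable Allocations in Low-Rank Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

A provider that recommends scarce items at posted prices always sees whether each offer was taken. We determine how well it can learn to clear a market from these decisions alone, when all it knows about the preference matrix is that its rank is at most $R$. Consider $n$ users and $n$ items, unit demands and capacities, and a horizon $R\le T\le n^2/R$. The minimax social welfare regret is $\widetilde\Theta(Rn+(RnT)^{2/3})$, while the minimax value of regret plus instability is $\widetilde\Theta(n\sqrt{RT})$. Between these two points the objectives conflict, and they trade off along the curve
$$\text{regret}\times\text{instability}=\widetilde\Theta(Rn^2T).$$
Stable prices are therefore polynomially harder to learn than efficient allocations. One polynomial-time algorithm attains the whole curve, without features, incoherence or a bound on the condition number.

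## 1 INTRODUCTION

Platforms for lodging, rides and short-term work recommend items that only a few people can consume at once. They must decide who gets what, and post prices at which nobody would rather have something else. Erginbas, Phade and Ramchandran (2023), henceforth EPR, modeled this as online learning with two losses, *social welfare regret* and *instability*. They proposed that collaborative filtering could spare users the long questioning that tâtonnement requires.

It has remained unclear how much collaborative filtering saves. With $n$ users, $n$ items and rank $R$, EPR bound both losses by $\widetilde O(n^{7/4}R^{1/4}T^{3/4})$. For unit demands this beats the trivial bound $nT$ only when $T>Rn^3$, long after every user could have tried every item.

We keep EPR's two losses and their model of users, who accept an offer exactly when its value is at least its price. We change the feedback. Their provider learns from noisy ratings, including ratings of rejected items. Ours sees only the decisions. For this problem we find the optimal rates in $n$, $R$ and $T$.

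**Main Challenges:** Bisection on the price reveals any one value in a few offers, so the difficulty lies in choosing which pairs to examine.

The first challenge is *congestion*. Adaptive matrix completion typically reads a few columns in full. In a market, reading one column takes $n$ rounds, because an item can serve only one user at a time.

The second is *niche preferences*. A low-rank matrix can hide a small group of users who like a small group of items. Every offer spent looking for such a group displaces a useful one.

The third is that *the two losses weigh errors differently*. An item that many users secretly like costs at most one unit of welfare per round, since only one of them can have it. If it is underpriced, all of them want to deviate.

**Decision-Based Learning for Allocation and Pricing (DLAP):** Our algorithm places small random panels of users and of items on alternate levels of a binary tree. It compares neighboring panels with each other, and each participant with one panel. This spreads the offers evenly over the market. A participant whom a panel fails to explain becomes twice as likely to join the next one, so panels stay small and still represent the niches. A linear program along the tree then gives an optimistic estimate of every value.

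**Our Contributions**

- We show that all but $\epsilon n$ rows and columns of any bounded rank-$R$ matrix can be recovered in polynomial time from $\widetilde O(Rn+R^2/\epsilon^2)$ entries, read in $\widetilde O(R/\epsilon)$ matchings (Lemma 1).
- For every $w$ between $\max\{Rn,(RnT)^{2/3}\}$ and $n\sqrt{RT}$, DLAP has regret $\widetilde O(w)$ and instability $\widetilde O(Rn^2T/w)$. It also handles approximate low rank and bounded time-varying constraints (Theorem 1 and Corollary 1).
- We prove matching lower bounds. For ranks above $C\log n$, they also show that no policy with regret $o(\min\{nT,n^2\})$ has instability below $\widetilde\Omega(n\sqrt{RT})$. Among such policies, the curve is then the entire Pareto frontier (Theorem 2).

### 1.1 Related Work

**Learning Market Equilibria:** For unstructured preferences and noisy rewards, Jagadeesan et al. (2021) obtain the rate $\widetilde\Theta(n^{3/2}\sqrt T)$. They show that stable transfers can be learned at the same rate as the matching. EPR also give one rate for both losses, and we borrow their step of discounting the dual prices of an optimistic estimate. In communication complexity, Nisan and Segal (2006) show that finding an efficient allocation entails finding supporting prices. Our results show that the two learning tasks separate once preferences are correlated.

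**Pricing from Decisions:** Kleinberg and Leighton (2003) study posted prices for a single good, and Feng et al. (2026) study two-sided markets. The closest feedback model is that of Erginbas, Courtade, Ramchandran and Phade (2023). They obtain revenue regret $\widetilde O(n^2)$ for fixed, unstructured valuations.

**Low-Rank Bandits:** Sentenac et al. (2021) learn rank-one matchings. Tang et al. (2026) use nuclear norm regularization for matchings of general rank. Jain and Pal (2022) treat incoherent matrices without capacities. These works use noisy rewards and do not set prices.

**Matrix Completion without Incoherence:** Kelner et al. (2023) recover 99% of the rows and columns of any rank-$R$ matrix from $n^{1+o(1)}R$ random entries. This is the closest result to Lemma 1. We additionally need the sharp dependence on $\epsilon$, and upper bounds on the columns that are not recovered. Krishnamurthy and Singh (2014) sample adaptively but read whole columns. Our proofs use four known ideas:

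- maximum-volume bases (Awerbuch and Kleinberg, 2008);
- the sampling lemma (Gärtner and Welzl, 2001);
- iterative reweighting (Clarkson, 1995);
- recomputing weights from stored samples (Assadi et al., 2019).

## 2 PROBLEM SETTING

We write $x_+=\max\{x,0\}$ and $\langle A,B\rangle=\operatorname{tr}(A^{\mathrm T}B)$. The notation $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hides absolute powers of $\log(nT)$.

The market has a set $\mathcal N$ of $N$ users and a set $\mathcal I$ of $M$ items, with $N,M\le n$ and $n\ge2$. Users and items are both called *participants*. User $u$ values item $i$ at $\Theta^*_{ui}\in[0,1]$. At the start of round $t$, the provider sees integer demands $d^t_u$ and capacities $c^t_i$. The valid allocations are
$$\mathcal X_t=\{X\in\{0,1\}^{N\times M}: X\mathbf 1\le d^t,\ X^{\mathrm T}\mathbf 1\le c^t\}.$$

### 2.1 Optimal and Stable Allocations

We use a standard consequence of total unimodularity and linear programming duality (see EPR, Section 2.1). Given any matrix $\Theta$, one can compute in polynomial time an allocation $X\in\arg\max_{X\in\mathcal X_t}\langle X,\Theta\rangle$ and prices $\bar p\ge0$ with the following property. For each user $u$, row $u$ of $X$ maximizes $\sum_i x_i(\Theta_{ui}-\bar p_i)$ over
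$$\mathcal X^t_u=\{x\in\{0,1\}^M:\mathbf 1^{\mathrm T}x\le d^t_u\}.$$
We call $(X,\bar p)$ an *equilibrium* of $\Theta$. In particular, $\Theta_{ui}\ge\bar p_i$ whenever $X_{ui}=1$.

### 2.2 Problem Formulation

In round $t$ the provider offers an allocation $X^t\in\mathcal X_t$ at prices $p^t\in\mathbb R^M_+$. An offer $(u,i)$ is accepted if and only if $\Theta^*_{ui}\ge p^t_i$. The provider observes these decisions and nothing else.

**Definition 1** (EPR, Section 2.3). The regret and the instability of round $t$ are
$$\mathrm{reg}_t=\max_{X\in\mathcal X_t}\langle X,\Theta^*\rangle-\sum_{u,i}X^t_{ui}\Theta^*_{ui}\mathbf 1\{\Theta^*_{ui}\ge p^t_i\},$$
$$\mathrm{ins}_t=\sum_u\Big[\max_{x\in\mathcal X^t_u}\sum_i x_i(\Theta^*_{ui}-p^t_i)_+-\sum_iX^t_{ui}(\Theta^*_{ui}-p^t_i)_+\Big].$$
A policy has social welfare regret $\mathcal R^{SW}=\mathbb E\sum_{t\le T}\mathrm{reg}_t$ and instability $\mathcal R^I=\mathbb E\sum_{t\le T}\mathrm{ins}_t$.

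Let $\mathcal M(n,R)$ be the class of markets with $N,M\le n$, all demands and capacities equal to one, and $\operatorname{rank}\Theta^*\le R$. Our rates are expressed through
$$W_*=\max\{Rn,\ (RnT)^{2/3}\},\qquad S_*=n\sqrt{RT}.$$
For $R\le T\le n^2/R$ we have $W_*\le S_*\le\min\{nT,n^2\}$.

## 3 METHODOLOGY

The upper bounds hold under two assumptions, whose parameters the provider knows.

**Assumption 1.** For some $1\le R\le n$, there are unknown vectors $z_v\in\mathbb R^R$, one per participant, such that $|\Theta^*_{ui}-\langle z_u,z_i\rangle|\le\zeta_0$ for all $u,i$.

**Assumption 2.** All demands and capacities are at most $\kappa$. For each pair $(u,i)$, every window of $\tau$ rounds contains a round with $d^t_u\ge1$ and $c^t_i\ge1$.

Markets in $\mathcal M(n,R)$ satisfy these with $\zeta_0=0$ and $\kappa=\tau=1$.

To *measure* a pair $(u,i)$, we bisect $[0,1]$ using $B=\lceil\log_2(2R^2T)\rceil$ offers, called *probes*. Let $Y(u,i)=Y(i,u)$ be the left end of the final interval. This number is fixed by the market, whether or not we measure it, and
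$$|Y(u,i)-\langle z_u,z_i\rangle|\le\zeta:=\zeta_0+2^{-B}.\tag{1}$$
No pair is measured twice. We extend $Y$ bilinearly to coefficient vectors, so that $Y(\alpha,x)=\sum_v\alpha_vY(v,x)$. Finally, we set
$$\lambda=\lceil\log_2n\rceil,\qquad\xi=18(\lambda+1)R^2\zeta.$$

### 3.1 Surveying the Market

Fix integers $1\le k\le m\le n$. The parameter $m$ will control welfare and $k$ will control stability. Let
$$h=\lceil\log_2(n/m)\rceil+1,\qquad D=20h\lambda.$$

**The tree.** Take a complete binary tree with levels $0,\dots,h$. It has fewer than $8n/m$ nodes. Nodes on even levels, including the root, are *user nodes*. The others are *item nodes*.

Each of the last two levels has at least $n/m$ nodes. On these two levels, assign every user an item node and every item a user node as its *host*, with at most $m$ participants per host.

**Panels.** In each sweep $s=1,\dots,D$, every node $a$ draws a *panel* $P^s_a$ from its side of the market. Let $\Gamma^s_a$ be the union of the sweep-$s$ panels at the neighbors of $a$. A participant $v$ on the side of $a$ *passes* at $(a,s)$ if some *witness* $\alpha\in\mathbb R^{P^s_a}$ satisfies
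$$\|\alpha\|_1\le R,\qquad|Y(v,x)-Y(\alpha,x)|\le2R\zeta\quad\text{for all }x\in\Gamma^s_a.\tag{2}$$

Given the earlier sweeps, the panel contains each $v$ independently with probability $\rho^s_{a,v}$. Initially $\rho^1_{a,v}=m/n$ at the root and $\rho^1_{a,v}=k/n$ elsewhere. Afterwards,
$$\rho^{s+1}_{a,v}=\begin{cases}\rho^s_{a,v}&\text{if $v$ passes at }(a,s),\\ \min\{2\rho^s_{a,v},\,m/n\}&\text{otherwise.}\end{cases}\tag{3}$$
These weights are defined for everyone, but the algorithm evaluates them only on a sample.

**The estimate.** Fix a sweep $\sigma$ and a pair $(u,i)$. The walk from the host of $u$ up to the root and down to the host of $i$ has the form $b_1,a_1,\dots,b_h,a_h$. Here the $b_j$ are item nodes and the $a_j$ are user nodes, and nodes may repeat. With $Y(\alpha^0,\cdot):=Y(u,\cdot)$, consider the linear program
$$\begin{aligned}\text{maximize}\quad&Y(\alpha^h,i)\\ \text{subject to}\quad&\alpha^j\in\mathbb R^{P^\sigma_{a_j}},\quad\|\alpha^j\|_1\le R,\\&|Y(\alpha^j,x)-Y(\alpha^{j-1},x)|\le4R\zeta\quad\text{for }x\in P^\sigma_{b_j},\ j=1,\dots,h.\end{aligned}\tag{4}$$

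> **Algorithm 1: Survey$(k,m,\delta)$**
>
> 1. For $s=1,\dots,D$, perform each of these steps at all nodes $a$:
>    - (a) Draw a set $Q^s_a$ of *candidates*, including each participant on the side of $a$ independently with probability $m/n$.
>    - (b) Measure $Q^s_a\times\Gamma^{s'}_a$ for all $s'<s$. Compute the candidates' weights from (2) and (3).
>    - (c) Put each candidate $v$ in $P^s_a$ independently with probability $\rho^s_{a,v}\,n/m$.
>    - (d) Measure $P^s_a\times\Gamma^s_a$.
> 2. Draw $\sigma$ uniformly from $\{1,\dots,D\}$. Measure every participant against the sweep-$\sigma$ panel of its host.
> 3. For each pair $(u,i)$, record the value of (4), clipped to $[0,1]$. Record $1$ if (4) is infeasible.
> 4. Run steps 1–3 independently $J$ times, where $J$ is the least odd integer above $6\ln(2n^2/\delta)$. Return the entrywise median $\overline\Theta$.

**Lemma 1.** *Under Assumption 1, there are deterministic sets $\mathcal E\subseteq\mathcal N\cup\mathcal I$ and $\mathcal E'\subseteq\mathcal N$ with*
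$$|\mathcal E|\le40(h+1)Rn/m,\qquad|\mathcal E'|\le10Rn/k,$$
*such that, with probability at least $1-\delta$:*

*(i) $|\overline\Theta_{ui}-\Theta^*_{ui}|\le\xi$ for all $u,i\notin\mathcal E$;*

*(ii) $\overline\Theta_{ui}\ge\Theta^*_{ui}-\xi$ for all $u\notin\mathcal E\cup\mathcal E'$ and all items $i$.*

*In expectation, the survey measures $\widetilde O(n(k+R)+m^2)$ pairs, arranged in a sequence of $\widetilde O(m)$ matchings. Here $\widetilde O$ also hides a factor $\log(1/\delta)$.*

The provider does not know $\mathcal E$ or $\mathcal E'$. Part (i) is enough for welfare. Part (ii) prevents underpricing, and it covers even the items that were not learned. Taking $k=1$ and $m=\widetilde\Theta(R/\epsilon)$ gives the completion result stated in the introduction. If this $m$ exceeds $n$, we simply read the whole matrix.

### 3.2 Decision-Based Learning for Allocation and Pricing (DLAP)

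The provider runs surveys of increasing accuracy. Meanwhile it uses the latest estimate to serve everyone who is not being probed.

> **Algorithm 2: DLAP$(k,m)$**
>
> Let $\delta=1/((\lambda+1)T)$ and $m_j=\min\{2^jk,m\}$. In epoch $j=0,1,\dots$, run Survey$(k,m_j,\delta)$. Stop surveying after the first epoch with $m_j=m$. In every round $t$:
>
> 1. Compute an equilibrium $(X,\bar p)$ of the latest completed estimate, and set $p_i=(\bar p_i-\xi)_+$. In epoch $0$, use $X=0$ and $p=\mathbf 1$.
> 2. Select the unfinished pairs $(u,i)$ of the survey's current matching that have $d^t_u,c^t_i\ge1$.
> 3. For each selected pair, cancel the offers involving $u$ or $i$. Offer $i$ to $u$, and set $p_i$ to the pair's next bisection price.
> 4. Post the resulting allocation and prices.

**Theorem 1.** *Under Assumptions 1 and 2, for all $1\le k\le m\le n$, DLAP$(k,m)$ runs in polynomial time and satisfies*
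$$\mathcal R^{SW}=\widetilde O\Big(\kappa\Big[\tau n(k+R)+m^2+\frac{RnT}m+R^2\zeta_0nT\Big]\Big),$$
$$\mathcal R^I=\widetilde O\Big(\kappa\Big[\tau nm+\frac{RnT}k+R^2\zeta_0nT\Big]\Big).$$

**Corollary 1.** *Let $R\le T\le n^2/R$ and $w\in[W_*,S_*]$. Take $k=\lceil w/n\rceil$ and $m=\lceil RnT/w\rceil$. Then, on every market in $\mathcal M(n,R)$,*
$$\mathcal R^{SW}=\widetilde O(w),\qquad\mathcal R^I=\widetilde O(Rn^2T/w).$$

At $w=S_*$, both losses are $\widetilde O(\sqrt{R/T})$ per user per round. So $\widetilde O(R)$ decisions per user already give a nontrivial guarantee, however large the market is. At $w=W_*$, a market with $n\ge T^2/R$ loses only $\widetilde O(R)$ welfare per user over the entire horizon.

## 4 LOWER BOUNDS

For a policy, possibly randomized, let $W$ and $S$ be the suprema of $\mathcal R^{SW}$ and $\mathcal R^I$ over $\mathcal M(n,R)$.

**Theorem 2.** *There are absolute constants $c,C>0$ such that every policy satisfies the following when $n\ge C$ and $2\le R\le T\le n^2/R$.*

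*(a) $W\ge cW_*$.*

*(b) If $W\le c\min\{nT,n^2\}$, then $W\cdot S\ge cRn^2T$.*

*(c) If $W\le c\min\{nT,n^2\}$ and $R\ge C\log n$, then $S\ge cS_*/\sqrt{\log n}$.*

*Parts (a) and (b) hold even if every offer reveals its exact value.*

The last sentence means that (a) and (b) also apply to providers that see noisy ratings. Some restriction on $W$ is necessary in (b) and (c), since pricing everything at $1$ gives zero instability.

Together with Corollary 1, parts (a) and (b) give
$$\inf_{\text{policies}}W=\widetilde\Theta\big(Rn+(RnT)^{2/3}\big),\qquad\inf_{\text{policies}}(W+S)=\widetilde\Theta\big(n\sqrt{RT}\big).$$

The conflict is sharpest in large markets. If $n\ge T^2/R$, then $W_*=Rn$. A policy with $W\le LRn\le c\min\{nT,n^2\}$ then has $S\ge cnT/L$. So *a policy within a factor $L$ of the optimal welfare regret is within a factor $O(L)$ of the largest possible instability.*

For $T>n^2/R$ and $2\le R\le n$, both minimax values are $\widetilde\Theta(n^2)$. The upper bound comes from measuring every pair, and the lower bound is part (a) at horizon $\lfloor n^2/R\rfloor$.

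## 5 CONCLUSION

Accept/reject decisions suffice to clear a low-rank market approximately, at a cost per user that depends only polylogarithmically on the size of the market. Efficiency and stability have different learning rates, and we determined the trade-off between them up to logarithmic factors. The sharp rates for large capacities and for adversarial availability remain open. So does the part of the frontier with $W>S_*$ when the rank is below $C\log n$. We have not optimized the logarithmic factors or evaluated the algorithm empirically.

---

# Supplementary Materials

## A PROOFS FOR THE SURVEY

### A.1 Covering by Random Panels

**Definition 2.** A set $P$ of participants *covers* a participant $v$ on the same side if $z_v=\sum_{v'\in P}\alpha_{v'}z_{v'}$ for some $\alpha$ with $\|\alpha\|_1\le R$.

Covering is preserved when $P$ grows. By (1), covering coefficients satisfy
$$|Y(\alpha,x)-\langle z_v,z_x\rangle|\le R\zeta\tag{5}$$
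for *every* participant $x$ on the opposite side. Since $(R+1)\zeta\le2R\zeta$, they are a witness in (2). So a participant who is covered by a panel passes.

**Lemma 2.** *If $P$ contains each participant $v$ of one side independently with probability $\rho_v$, then*
$$\sum_v\rho_v\Pr(P\text{ does not cover }v)\le R.$$

*Proof.* Among the vectors of $P$, choose a basis of their span with maximum volume. It has at most $R$ members. By Cramer's rule, every other vector of $P$ is a combination of this basis with coefficients in $[-1,1]$. Hence at most $R$ members $v\in P$ are not covered by $P\setminus\{v\}$.

The event $v\in P$ is independent of $P\setminus\{v\}$. Taking expectations gives
$$\sum_v\rho_v\Pr(P\setminus\{v\}\text{ does not cover }v)\le R.$$
If $P$ does not cover $v$, then neither does $P\setminus\{v\}$. ∎

### A.2 Accuracy of the Linear Program

Errors only add up along the tree. This is why no condition number appears.

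**Lemma 3.** *Fix a sweep $\sigma$ and a pair $(u,i)$. Suppose $u$ passes at $a_1,\dots,a_h$ in this sweep. Then (4) is feasible, and the following hold.*

*(i) If the root panel covers $u$ and $i$ passes at $b_1,\dots,b_h$, the value of (4) is within $\xi$ of $\Theta^*_{ui}$.*

*(ii) If the panel at $a_h$ covers $u$, the value of (4) is at least $\Theta^*_{ui}-\xi$.*

*Proof.* Let $\bar\alpha^j$ be a witness for $u$ at $a_j$. Choose covering coefficients whenever that panel covers $u$.

The node $b_j$ is adjacent to $a_j$, and also to $a_{j-1}$ if $j\ge2$. So for $x\in P^\sigma_{b_j}$, both $Y(\bar\alpha^j,x)$ and $Y(\bar\alpha^{j-1},x)$ are within $2R\zeta$ of $Y(u,x)$. Thus $\bar\alpha$ is feasible.

If the panel at $a_j$ covers $u$, then (5) and Assumption 1 give
$$|Y(\bar\alpha^j,i)-\Theta^*_{ui}|\le2R\zeta.\tag{6}$$
Taking $j=h$ proves (ii).

For (i), let $\beta^j$ be a witness for $i$ at $b_j$, and let $\alpha$ be any feasible point. All coefficient vectors have $\ell_1$ norm at most $R$. Therefore (2) and the constraints of (4) give
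$$\begin{aligned}|Y(\alpha^j,i)-Y(\alpha^j,\beta^j)|&\le2R^2\zeta&&(j\ge1),\\ |Y(\alpha^j,\beta^j)-Y(\alpha^{j-1},\beta^j)|&\le4R^2\zeta&&(j\ge1),\\ |Y(\alpha^{j-1},\beta^j)-Y(\alpha^{j-1},i)|&\le2R^2\zeta&&(j\ge2).\end{aligned}$$
Telescoping these inequalities, we obtain
$$|Y(\alpha^j,i)-Y(u,\beta^1)|\le8hR^2\zeta\qquad(1\le j\le h).\tag{7}$$

The number $Y(u,\beta^1)$ does not depend on $\alpha$. Apply (7) to an optimal $\alpha$ at $j=h$, and to $\bar\alpha$ at the index of the root. Together with (6) at the root, this shows that the value of (4) is within $16hR^2\zeta+2R\zeta$ of $\Theta^*_{ui}$. This is at most $\xi$ because $h\le\lambda+1$. ∎

### A.3 Proof of Lemma 1

We first analyze one run of steps 1–3. The weights of sweep $s$ are functions of the earlier panels and of the fixed matrix $Y$. Steps 1(b) and 1(d) supply every entry needed to compute them for the candidates. So, given the earlier sweeps, $P^s_a$ does contain each $v$ independently with probability $\rho^s_{a,v}$. Lemma 2 then gives
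$$\mathbb E\sum_v\rho^s_{a,v}\mathbf 1\{P^s_a\text{ does not cover }v\}\le R.\tag{8}$$

**The set $\mathcal E$.** For the random sweep $\sigma$, define
$$q_{a,v}=\Pr\big(\rho^\sigma_{a,v}=m/n\text{ and }P^\sigma_a\text{ does not cover }v\big).$$
By (8), $\sum_vq_{a,v}\le Rn/m$.

By (3), a participant can fail at $a$ at most $\lambda$ times while its weight is below $m/n$. A participant that fails is not covered. Hence
$$\Pr\big(v\text{ fails at }(a,\sigma)\big)\le\lambda/D+q_{a,v}.\tag{9}$$
At the root the weight is always $m/n$, so there $q_{a,v}$ is exactly the probability that $v$ is not covered.

Hosts play no role in step 1. The law of the panels is therefore invariant under automorphisms of the rooted tree, and $q_{a,v}$ depends on $a$ only through its level. Let $q_v$ be the sum of these numbers over the levels on the side of $v$, and set
$$\mathcal E=\{v:q_v>1/40\}.$$
Since $\sum_vq_v\le(h+1)Rn/m$, the bound on $|\mathcal E|$ follows.

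The walk of a pair $(u,i)$ has $h$ nodes of each type and visits each level at most twice. For $u\notin\mathcal E$, the probability that $u$ fails at some $a_j$ or is not covered at the root is thus at most
$$h\lambda/D+2q_u\le1/10.$$
Likewise, an item $i\notin\mathcal E$ fails at some $b_j$ with probability at most $1/10$.

**The set $\mathcal E'$.** Let $q'_u$ be the probability that $u$ is not covered by a sample containing each user independently with probability $k/n$. Set $\mathcal E'=\{u:q'_u>1/10\}$. Lemma 2 gives $\sum_uq'_u\le Rn/k$, so $|\mathcal E'|\le10Rn/k$.

All weights are at least $k/n$, and covering is monotone. So the panel at $a_h$ covers a user $u\notin\mathcal E'$ with probability at least $9/10$.

**Accuracy.** By Lemma 3, each inequality in (i) and (ii) holds in a single run with probability at least $4/5$. Clipping to $[0,1]$ preserves these inequalities. The median satisfies an inequality whenever most of the runs do. By Hoeffding's inequality, this fails with probability at most $e^{-0.18J}\le\delta/(2n^2)$. A union bound over the at most $2n^2$ inequalities proves (i) and (ii).

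**Number of pairs.** By (3) and (8), the expected total weight at a node grows by at most $R$ per sweep. Hence $\mathbb E|P^s_b|\le k+DR$ away from the root, and $\mathbb E|P^s_b|\le m$ at the root. For each $s$,
$$\sum_b\mathbb E|P^s_b|\le\Sigma:=m+\frac{8n}m(k+DR).$$

Every pair measured in step 1 lies in some $Q^s_a\times P^{s'}_b$ with $a$ adjacent to $b$ and $s'\le s$. These two sets are independent, and $\mathbb E|Q^s_a|\le m$. Nodes have at most three neighbors, so step 1 measures at most $3D^2m\Sigma$ pairs in expectation. Step 2 adds at most $m\Sigma$. The total over $J$ runs is $\widetilde O(m^2+n(k+R))$.

**Number of matchings.** Let $K_1$ be the largest size of a candidate set in a run. Let $K_2$ be the largest number of candidate sets that contain one participant.

Then $K_1$ is a maximum of at most $8nD$ binomial variables with mean at most $m$. Similarly, $K_2$ is a maximum of at most $2n$ binomial variables with mean at most $8D$. A binomial variable $Z$ satisfies $\Pr(Z\ge x)\le2^{-x}$ for $x\ge6\,\mathbb EZ$. A union bound therefore gives $\mathbb EK_1^2=\widetilde O(m^2)$ and $\mathbb EK_2^2=\widetilde O(1)$.

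A run measures its pairs in $2D+1$ batches, each of which is a bipartite graph. A batch in step 1 has maximum degree at most $3DK_1K_2$. The batch in step 2 has maximum degree at most $K_1+mK_2$. By König's edge-coloring theorem, a bipartite graph of maximum degree $\Delta$ splits into $\Delta$ matchings, and the split can be found in polynomial time. By Cauchy–Schwarz, the expected number of matchings is $\widetilde O(m)$. ∎

## B PROOFS FOR ALLOCATION AND PRICING

**Lemma 4.** *Suppose $\overline\Theta$ satisfies (i) and (ii) of Lemma 1. Then the allocation and prices from step 1 of Algorithm 2, if posted unchanged, satisfy*
$$\mathrm{reg}_t\le2\kappa(|\mathcal E|+n\xi),\qquad\mathrm{ins}_t\le\kappa(|\mathcal E|+|\mathcal E'|+3n\xi).$$

*Proof.* Call a pair *clean* if neither member is in $\mathcal E$. A valid allocation has at most $\kappa n$ pairs, of which at most $\kappa|\mathcal E|$ are not clean.

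A clean pair of $X$ satisfies $\Theta^*_{ui}\ge\overline\Theta_{ui}-\xi\ge\bar p_i-\xi$. It also satisfies $\Theta^*_{ui}\ge0$, so it is accepted. Let $X^*$ be optimal for $\Theta^*$. The realized welfare is then at least
$$\begin{aligned}\langle X,\overline\Theta\rangle-\kappa(|\mathcal E|+n\xi)&\ge\langle X^*,\overline\Theta\rangle-\kappa(|\mathcal E|+n\xi)\\&\ge\langle X^*,\Theta^*\rangle-2\kappa(|\mathcal E|+n\xi).\end{aligned}$$

For instability, take a user $u\notin\mathcal E\cup\mathcal E'$. By (ii), every item satisfies
$$(\Theta^*_{ui}-p_i)_+\le(\overline\Theta_{ui}-\bar p_i)_++2\xi.$$
By the equilibrium property, her maximum surplus is at most $\sum_iX_{ui}(\overline\Theta_{ui}-\bar p_i)+2\kappa\xi$.

Each allocated item $i\notin\mathcal E$ gives her surplus at least $\overline\Theta_{ui}-\bar p_i-\xi$. Each allocated item in $\mathcal E$ contributes at most $1$ to the preceding sum. Her instability is therefore at most $3\kappa\xi+\sum_{i\in\mathcal E}X_{ui}$.

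Every other user has instability at most $\kappa$. Summing over users and using the capacity constraints proves the claim. ∎

**Proof of Theorem 1.** There are at most $\lambda+1$ surveys. With probability at least $1-1/T$, all of them satisfy (i) and (ii) of Lemma 1. Either loss is at most $\kappa n$ per round, so the complementary event contributes at most $\kappa n$.

By Assumption 2, measuring one matching takes at most $B\tau$ rounds. Epoch $j$ therefore has expected length $\widetilde O(\tau m_j)$. The $\xi$ terms of Lemma 4 contribute at most $3\kappa nT\xi=\widetilde O(\kappa n+\kappa R^2\zeta_0nT)$ to either loss.

The remaining welfare regret has four parts.

- Epoch $0$ costs $\widetilde O(\kappa\tau nk)$.
- A probe cancels at most $2\kappa$ offers and does not change the prices of the surviving ones. By Lemma 1, all probes together cost $\widetilde O(\kappa[n(k+R)+m^2])$.
- In epoch $j\ge1$, Lemma 4 bounds the other losses by $\widetilde O(\kappa Rn/m_{j-1})$ per round. Since $m_j\le2m_{j-1}$, the epoch costs $\widetilde O(\kappa\tau Rn)$.
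- The rounds after the last epoch cost $\widetilde O(\kappa RnT/m)$.

For instability, charge $\kappa n$ to every round of every epoch, for a total of $\widetilde O(\kappa\tau nm)$. By Lemma 4 and $k\le m$, the later rounds add $\widetilde O(\kappa RnT/k)$.

The computation consists of polynomially many linear programs and edge colorings, each of polynomial size. ∎

**Proof of Corollary 1.** The inequality $w\le S_*$ gives $k\le m$. Since $RT\le n^2$, we have $w\ge(RnT)^{2/3}\ge RT$, and so $m\le n$.

Both $w/n$ and $RnT/w$ are at least $1$, so rounding up at most doubles them. Hence $nk$, $Rn$ and $RnT/m$ are $O(w)$. So is $m^2$, because $w^3\ge(RnT)^2$. Finally, $nm$ and $RnT/k$ are $O(Rn^2T/w)$. ∎

## C PROOFS FOR THE LOWER BOUNDS

### C.1 Planted Markets

Let $M=\lfloor n/3\rfloor$, so that $M\ge n/4$. The market has $M$ items, $2M$ *regulars* and $M$ *seekers*. Regulars value every item at $1/2$.

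Fix a $g\times g'$ pattern $G$ with entries in $[0,1/4]\cup\{1\}$, and an integer $r$ with $rg,rg'\le M/2$. We plant $r$ copies of $G$, called *blocks*. Their $rg$ rows go to distinct uniformly random seekers. Independently, their $rg'$ columns go to distinct uniformly random items. All other values of seekers are $0$. The resulting matrix $\Theta$ has rank at most $1+r\operatorname{rank}G$.

We compare $\Theta$ with a market $\Theta'$ in which specified rows and columns of one block are *erased*, meaning that their entries in that block are set to $0$. The same rank bound holds for $\Theta'$. Call an item *plain* if it carries no unerased column.

Condition on the positions of all unerased rows and columns. These determine $\Theta'$. Each erased row is then uniform over at least $M/2$ seekers. Independently of the rows, each erased column is uniform over the at least $M/2$ plain items.

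We run the policy on both markets with the same random seed. The two runs agree until some offer produces different feedback.

**Lemma 5.** *In either market, let $\nu$ be the size of a maximum matching of value-$1$ pairs. Let $x_t$ count the accepted value-$1$ offers in round $t$. Then*
$$\mathrm{reg}_t\ge(\nu-x_t)/2.\tag{10}$$
*Suppose also that $1+r\operatorname{rank}G\le R$. If $u$ carries an erased row and $i$ an erased column, then in the run on $\Theta'$,*
$$\Pr(i\text{ is ever offered to }u)\le\frac{16W}{M^2},\qquad\mathbb E\,\#\{t:p^t_i>1/2\}\le\frac{8W}M.\tag{11}$$

*Proof.* Let $y_t$ count the items that are accepted neither by a regular nor at value $1$. The optimal welfare is at least $(M+\nu)/2$. The realized welfare is at most $x_t+(M-x_t-y_t)/2+y_t/4$. Hence
$$\mathrm{reg}_t\ge(\nu-x_t)/2+y_t/4.$$
This proves (10). Since $x_t\le\nu$, it also gives $\mathbb E\sum_ty_t\le4W$ on $\Theta'$.

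A plain item is counted in $y_t$ whenever it is offered to a seeker or priced above $1/2$. Given the unerased positions, the run on $\Theta'$ is independent of $(u,i)$. A given pair equals $(u,i)$ with probability at most $4/M^2$, and a given item equals $i$ with probability at most $2/M$. This proves (11). ∎

### C.2 Proof of Theorem 2(a)

Let $r=\min\{R-1,\lfloor M/4\rfloor\}$. Since $2\le R\le n$, we have $r=\Theta(R)$. In this part $G$ is the all-ones $g\times g$ matrix, so $\nu=rg$ in $\Theta$.

**The term $Rn$.** Take $g=\lfloor M/(4r)\rfloor$, so that $M/8\le\nu\le M/4$. Erase one row. In the first $r\le T$ rounds on $\Theta'$, at most $rg\le M/4$ seekers are offered an item of that row's block.

With probability at least $1/2$, the seeker carrying the erased row is not among them. In that case the runs agree for these rounds, and she receives no value-$1$ offer on $\Theta$. This holds for every planted row, so $\mathbb Ex_t\le\nu/2$ for $t\le r$. By (10),
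$$W\ge r\nu/4\ge rM/32.\tag{12}$$

**The term $(RnT)^{2/3}$.** Let $\gamma=(n^2/(RT))^{1/3}$. The range of $T$ gives $1\le\gamma\le n/R$. Take $g=\max\{1,\lfloor\gamma/8\rfloor\}$. Then $g=\Theta(\gamma)$ and $rg\le M/2$.

Erase a whole block. By (11), some offer on $\Theta'$ falls in this block with probability at most $16Wg^2/M^2$. If none does, the runs agree throughout.

So if $W\le M^2/(32g^2)$, each block of $\Theta$ goes unused with probability at least $1/2$. Then (10) gives $W\ge rgT/4$. In either case,
$$W\ge\min\Big\{\frac{M^2}{32g^2},\ \frac{rgT}4\Big\}=\Omega\big((RnT)^{2/3}\big).\qquad∎$$

### C.3 Proof of Theorem 2(b)

Here and in part (c), choosing $c$ small ensures that
$$W\le\min\{M^2/128,\ MT/32\}.\tag{13}$$
Keep the same $r$. Let $G$ be the all-ones $g\times1$ matrix with $g=\lfloor M^2/(64W)\rfloor$. By (13), $g\ge M^2/(128W)\ge1$. By (12), $rg\le M/2$.

Erase one block, and let $i$ be its item. By (11), with probability at least $3/4$ the run on $\Theta'$ never offers $i$ to one of the block's seekers. On this event the runs agree, and those seekers have zero surplus in every round on $\Theta$.

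By (11) and (13), the expected number of rounds with $p^t_i>1/2$ on $\Theta'$ is at most $T/4$. So the expected number of rounds in which the event holds and $p^t_i\le1/2$ is at least $T/2$. In such a round, each of the $g$ seekers has instability at least $1/2$ on $\Theta$.

The blocks have disjoint sets of seekers. Summing over the blocks gives
$$S\ge\frac{rgT}4\ge\frac{rM^2T}{512\,W}.$$

In parts (a) and (b), we used agreement of the runs only until an offer falls on an entry where $\Theta$ and $\Theta'$ differ. Both proofs therefore remain valid when offers reveal exact values. ∎

### C.4 Proof of Theorem 2(c)

We use blocks that are hard to locate without lowering a price so far that many regulars want to deviate.

Let $\ell=\lceil64\ln n\rceil$ and $r=\lfloor(R-1)/(8\ell)\rfloor$. For large $C$ we have $r=\Theta(R/\log n)$. Take $g=\max\{1,\lfloor n/(8\sqrt{rT})\rfloor\}$. Since $r\le T$ and $rT\le n^2$, we have $g=\Theta(n/\sqrt{rT})$ and $rg\le n/8\le M/2$.

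Choose $g$ words in $\{1,\dots,8\}^\ell$ such that any two agree in at most $\ell/4$ positions. Such words exist: by Hoeffding's inequality, two random words violate this condition with probability at most $e^{-\ell/32}\le n^{-2}$.

Let $G_{jj'}$ be the fraction of positions in which words $j$ and $j'$ agree. Then $G$ has unit diagonal, and its other entries lie in $[0,1/4]$. It is a Gram matrix of vectors in $\mathbb R^{8\ell}$, so $1+r\operatorname{rank}G\le R$.

Call a round *cheap* if some price is at most $1/4$. At least $M$ regulars receive no offer in any round. In a cheap round each of them has instability at least $1/4$. So the expected number of cheap rounds is at most $4S/M$ in either market.

Erase row $j$ and column $j$ of one block. Let $u$ and $i$ be the seeker and item that carry them. Consider three events in the run on $\Theta'$:

1. Item $i$ is offered to $u$.
2. In a cheap round, $u$ is offered another item of the block.
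3. In a cheap round, $i$ is offered to another seeker of the block.

The first has probability at most $16W/M^2$ by (11). In any round, the other items of the block go to at most $g$ seekers, and its other seekers receive at most $g$ items. So each of the last two events has probability at most $(4S/M)(2g/M)$. The probability that any of the three occurs is at most
$$16(W+gS)/M^2.$$

Suppose $S\le M^2/(128g)$. By (13), with probability at least $3/4$ none of the events occurs. Apart from $(u,i)$, every entry on which the markets differ is at most $1/4$ in both. Offers on these entries are rejected in both markets unless the round is cheap. So when none of the events occurs, the runs agree and $u$ has zero surplus in every round on $\Theta$.

As in part (b), the expected number of rounds in which none of the events occurs and $p^t_i\le1/2$ is at least $T/2$. In each such round, $u$ has instability at least $1/2$. Summing over the $rg$ planted seekers gives $S\ge rgT/4$. In either case,
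$$S\ge\min\Big\{\frac{M^2}{128g},\ \frac{rgT}4\Big\}=\Omega\big(n\sqrt{rT}\big)=\Omega\Big(\frac{S_*}{\sqrt{\log n}}\Big).\qquad∎$$
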